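# On the Divergence of Linear Stochastic Approximation Procedures with Ill-Conditioned Matrices of Infinite Mean

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kouritzin proved that the algorithm**

$$h_{k+1}=h_k+\frac1k(b_k-A_kh_k),\qquad k=1,2,3,\cdots \tag{1}$$

**with symmetric, positive semidefinite $A_k$ converges whenever the averages of $b_k$ converge and those of $A_k$ have a positive-definite limit. We ask how far the last hypothesis can be relaxed for independent, identically distributed matrices that are regularly varying of index $\alpha$ and satisfy nondegeneracy and density conditions. In one dimension, the noise-free algorithm still converges for $1/2<\alpha<1$, where the mean is infinite. In dimension $d\ge2$, we show that a change of units destroys this improvement. For every $\alpha<1$, rescaling all coordinates but the first by a sufficiently small $\varepsilon$ makes the noise-free error grow like $\exp(n^{1-\alpha+o(1)})$ almost surely. For $\alpha\ge1$, it tends to zero for every $\varepsilon$. When $1/2<\alpha<1$, the growth exponent has exact order $\varepsilon^{4\alpha-2}$, and we determine its leading constant for $d=2$.**

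***Index Terms*—Stochastic approximation, adaptive filtering, almost sure divergence, regular variation, Lyapunov exponents.**

## I. INTRODUCTION

Strong consistency of the linear procedure

$$h_{k+1}=h_k+\mu_k(b_k-A_kh_k),\qquad k=1,2,3,\cdots \tag{1.1}$$

is usually derived from a law of large numbers for its coefficients (see, e.g., Györfi [6] and Walk and Zsidó [14]). For $\mu_k=1/k$ and symmetric, positive semidefinite $A_k$, Kouritzin [9] assumes only that $n^{-1}\sum_{k\le n}A_k$ has a positive-definite limit. Convergence of $h_n$ is then equivalent to convergence of $n^{-1}\sum_{k\le n}b_k$. Later results on heavy tails retain a finite mean: Kouritzin and Sadeghi [10] use Marcinkiewicz strong laws, and Nguyen *et al.* [12] allow multiplicative noise with a moment of any order above one.

There is reason to hope that a finite mean is unnecessary. A larger positive semidefinite matrix pulls harder toward the solution, and in one dimension the noise-free algorithm tolerates tail indices down to $1/2$ (see (2.7) below). For constant gains, Nascimento and Sayed [11] observed that almost sure stability can extend well beyond mean-square stability.

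In this note, we show that index one is nevertheless the exact boundary, within a class of regularly varying laws in dimension $d\ge2$, if convergence is to hold for every scaling of the coordinates. Below this index, ill-conditioning causes divergence, even for independent, noise-free data. No gain sequence with $\mu_k\to0$ and $\sum\mu_k=\infty$ prevents it.

The closest precedent for our growth exponent lies outside stochastic approximation. Derrida and Hilhorst [2] predicted, and Genovese, Giacomin, and Greenblatt [4] proved, that certain weakly coupled $2\times2$ random matrices have a Lyapunov exponent of order $\varepsilon^{2\kappa}$. Here $\kappa$ is the tail exponent of Kesten [8] and Goldie [5], whose theory is applied to stochastic optimization in [7]. The matrices in [2] and [4] have positive entries, so the sign of the correction is automatic. Ours have entries of both signs, and the sign is the main question. We reduce the problem to stationary measures by adapting the argument of Furstenberg and Kifer [3]. We then solve the limiting stationary equation by complex analysis, in the spirit of Carleman's treatment of Abel equations [1].

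## II. NOTATION AND RESULTS

### A. Notation List

$|x|$ and $\|A\|$ are the Euclidean and operator norms.

$S$ and $S'$ are the unit spheres of $\mathbb R^d$ and $\mathbb R^{d-1}$. Their uniform probability measures are $d\zeta$ and $de$. For $d=2$, $S'=\{-1,1\}$.

$D_\varepsilon\triangleq\operatorname{diag}(1,\varepsilon,\cdots,\varepsilon)$ for $\varepsilon>0$.

$\ell(du)\triangleq\alpha u^{-1-\alpha}du$ on $(0,\infty)$, and $\kappa\triangleq2\alpha-1$.

$\mathbb H$ is the closed upper half-plane. Complex powers are principal, with argument $\pi$ on the negative axis.

$\mathrm B(\cdot,\cdot)$ is the beta function, and $C$ is a positive constant that may change from line to line.

### B. The Main Result and Discussion

Let $M,M_1,M_2,\cdots$ be independent, identically distributed (i.i.d.), symmetric, positive semidefinite $d\times d$ matrices, and put

$$A_k=D_\varepsilon M_kD_\varepsilon. \tag{2.1}$$

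In linear regression, $\varepsilon$ records the units of all regressors but the first. Our first condition is regular variation.

**(C1)** $P\{\|M\|>r\}$ is regularly varying of index $-\alpha<0$. The law of $M/\|M\|$ given $\|M\|>r$ converges weakly, as $r\to\infty$, to a law under which the $(1,1)$ entry is almost surely positive.

Put $q(\mu)\triangleq P\{\mu M^{(1,1)}>1\}$. The polar decomposition of regularly varying measures (see [13, ch. 6]) gives a random positive semidefinite matrix

$$\Xi=\begin{pmatrix}1&\xi^T\\ \xi&\Sigma\end{pmatrix},\qquad E\|\Xi\|^\alpha<\infty,$$

such that

$$\lim_{\mu\to0}\frac{E\phi(\mu M)}{q(\mu)}=E\int\phi(u\Xi)\,\ell(du) \tag{2.2}$$

for bounded continuous $\phi$ vanishing near zero. The other two conditions are:

**(C2)** For no $e\in S'$ is $e\cdot\xi$ almost surely constant.

**(C3)** For each $\varepsilon>0$, the law of each ordered eigenvalue of $A_1$ has a density on $(0,\infty)$, and this density is $O(r^{-1}P\{\|M\|>r\})$ as $r\to\infty$.

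For $1/2<\alpha<1$, $e,y\in S'$, and $t\in\mathbb H$, define

$$H_e(t)\triangleq E(t-e\cdot\xi)^\alpha,\qquad c(e)\triangleq\left[\int_{\mathbb R}\frac{dt}{|H_e(t)|^2}\right]^{-1},$$

$$\Gamma(y)\triangleq2\pi^2\,\mathrm B(1-\alpha,2\alpha-1)\,c(y)\int_{S'}c(e)\,|e\cdot y|^{-\kappa}\,de. \tag{2.3}$$

By Lemma B ii) below, $\Gamma$ is bounded above and away from zero.

*Proposition 1:* Suppose that $d\ge2$, that (C1)–(C3) hold, and that the deterministic gains satisfy $\mu_k>0$, $\mu_k\to0$, and $\sum\mu_k=\infty$. Let $h_n$ solve (1.1) with $b_k=A_kh$, where $h_1\ne h$ are fixed vectors. Put $Q_n\triangleq\sum_{k\le n}q(\mu_k)$.

i) If $\alpha\ge1$, then $h_n\to h$ almost surely for every $\varepsilon>0$.

ii) If $\alpha<1$, then $Q_n\to\infty$, and there are finite constants, determined by $\varepsilon$, $\alpha$, and the law of $\Xi$, such that almost surely

$$\underline\lambda(\varepsilon)\le\liminf_{n\to\infty}\frac{\log|h_n-h|}{Q_n}\le\limsup_{n\to\infty}\frac{\log|h_n-h|}{Q_n}\le\overline\lambda(\varepsilon). \tag{2.4}$$

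Moreover, $\underline\lambda(\varepsilon)>0$ for all sufficiently small $\varepsilon$.

iii) If $1/2<\alpha<1$, then

$$\inf_{S'}\Gamma\le\liminf_{\varepsilon\to0}\frac{\underline\lambda(\varepsilon)}{\varepsilon^{4\alpha-2}}\le\limsup_{\varepsilon\to0}\frac{\overline\lambda(\varepsilon)}{\varepsilon^{4\alpha-2}}\le\sup_{S'}\Gamma. \tag{2.5}$$

The outer terms coincide if $\xi$ is spherically symmetric or if $d=2$. In the latter case, both constants are asymptotic to

$$2\pi^2\,\mathrm B(1-\alpha,2\alpha-1)\left[\int_{\mathbb R}\frac{dt}{|E(t-\xi)^\alpha|^2}\right]^{-2}\varepsilon^{4\alpha-2}. \tag{2.6}$$

iv) If $\alpha<1$ and $\mu_k=1/k$, the first inequality in (2.4) also holds for noisy data $b_k=A_kh+\nu_kV_k$. Here the pairs $(M_k,V_k)$ are i.i.d. with $V_k\ne0$, and the scalars $\nu_k$ are i.i.d., have a bounded density, and are independent of the pairs.

*Remark:* For $d=1$ and $\alpha<1$, conditions (C1) and (C3) give, in the noise-free case,

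$$\frac{\log|h_n-h|}{Q_n}\to\pi\cot\pi\alpha\quad\text{almost surely}. \tag{2.7}$$

This limit is negative for $\alpha>1/2$. It is the classical growth constant of a canonical product with positive zeros.

*Remark:* The LMS algorithm with regressors $Y_k=D_\varepsilon W_k$ has $M_k=W_kW_k^T$ and $V_k=Y_k$. If $W_k$ has the spherical Student law with $p$ degrees of freedom, then (C1)–(C3) hold with $\alpha=p/2$. Take gain $1/k$ and independent, centered Gaussian noise. For $p>2$, [9] gives convergence for every $\varepsilon$. For every $p<2$, Proposition 1 gives $|h_n|\to\infty$ once $\varepsilon$ is small. This includes the case $h=0$, $1<p<2$, in which $b_k$ obeys the strong law.

*Remark:* A change of units alone can reverse the outcome. Let $X,X'$ be independent standard symmetric $p$-stable variables, $1<p<2$, and consider i.i.d. regressors distributed as

$$Y=\bigl(X+X',\ \varepsilon(X-X')\bigr)^T.$$

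Then $\alpha=p/2$, and $\xi=\pm1$ with equal probabilities. To check (C3), write the density of $|Y|$ at $r$ as $r$ times an angular integral of a product of two stable densities. At each angle one factor is $O(r^{-1-p})$, and the other integrates to $O(r^{-1})$.

By (2.7), the noise-free algorithm converges for either regressor alone. It also converges for the pair when $\varepsilon=1$, because

$$\underline\lambda(1)=\overline\lambda(1)=2^{\alpha-1}\pi\cot\pi\alpha<0. \tag{2.8}$$

For small $\varepsilon$ it diverges. Both (2.7) and (2.8) are verified in Section III.

*Remark:* The following heuristic explains the exponent and is not used in the proof. The first error coordinate is stable, but runs of overshoots amplify it by a factor $R$ with frequency of order $R^{-\kappa}$. An amplification of size $\varepsilon^{-2}$ perturbs the other coordinates by an amount comparable to their size, with a random sign. Such perturbations increase the logarithm of the norm on average. Since $\kappa<\alpha$, their frequency $\varepsilon^{2\kappa}$ exceeds the rate $\varepsilon^{2\alpha}$ at which those coordinates contract on their own.

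The result is asymptotic in $\varepsilon$. We do not locate the values of $\varepsilon$ at which stability is lost.

## III. THE PROOF OF PROPOSITION 1

Put $v_k\triangleq h_k-h$ and $\Theta\triangleq D_\varepsilon\Xi D_\varepsilon$. Without noise, $v_{k+1}=(I-\mu_kA_k)v_k$.

*Part i).* Let $|v|=1$. If $\mu\|A_1\|\le1$, then $|v-\mu A_1v|^2\le1-\mu v^TA_1v$. Otherwise, $|v-\mu A_1v|\le\mu\|A_1\|$. Karamata's theorem therefore gives, for small $\mu$,

$$E|v-\mu A_1v|^{1/2}\le1-\tfrac14g(\mu)+Cq(\mu),\qquad g(\mu)\triangleq\mu\min_{|w|=1}E[w^TA_1w;\ \mu\|A_1\|\le1]. \tag{3.1}$$

By (2.2), for every $0<\delta<1$,

$$\liminf_{\mu\to0}\frac{g(\mu)}{q(\mu)}\ge\min_{|w|=1}E\bigl[\|\Theta\|^{\alpha-1}w^T\Theta w\bigr]\int_\delta^1\alpha u^{-\alpha}du.$$

The minimum is positive by (C2), since $w^T\Theta w\ge((1,\varepsilon\xi)\cdot w)^2$. As $\alpha\ge1$, letting $\delta\to0$ shows that $g/q\to\infty$. Also, $g(\mu)/\mu$ is nonincreasing in $\mu$, so the bound in (3.1) is at most $1-\mu/C$ for small $\mu$. Thus $|v_n|^{1/2}$ is eventually a nonnegative supermartingale whose mean tends to zero. This proves i).

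*Reduction to stationary measures.* From now on $\alpha<1$. Then $q(\mu)\ge\mu$ for small $\mu$, so $Q_n\to\infty$. Put $\eta\triangleq\varepsilon^2$, and introduce coordinates $x=(z,y)\in\mathbb R\times\mathbb R^{d-1}$ by $v=(-\varepsilon z,y)$. In these coordinates $\Theta$ becomes

$$N_\eta=\begin{pmatrix}1&-\xi^T\\-\eta\xi&\eta\Sigma\end{pmatrix},$$

which is also defined at $\eta=0$.

Let $\mathcal D$ consist of the functions $F(x)=a\log|x|+f(x/|x|)$, where $f$ is Hölder on $S$ of some order $\beta\in(\alpha,1]$. Call $a$ the degree of $F$. Invertible linear substitutions preserve both $\mathcal D$ and the degree. Define

$$L_\eta F(x)\triangleq E\int\bigl[F(x-uN_\eta x)-F(x)\bigr]\ell(du), \tag{3.2}$$

which depends only on $x/|x|$.

A probability measure $\rho$ on $S$ is *$\eta$-stationary* if $\int L_\eta F\,d\rho=0$ for every $F\in\mathcal D$ of degree zero. For such $\rho$, put $\lambda_\eta(\rho)\triangleq\int L_\eta\log|\cdot|\,d\rho$. Then

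$$\int L_\eta F\,d\rho=(\deg F)\,\lambda_\eta(\rho),\qquad\text{for all }F\in\mathcal D. \tag{3.3}$$

Let $\underline\lambda(\varepsilon)$ and $\overline\lambda(\varepsilon)$ be the infimum and supremum of $\lambda_\eta(\rho)$ over the $\eta$-stationary measures. Lemma A (below) gives (2.4).

We will repeatedly use the following formula from Lemma B i):

$$K(r)\triangleq\int\log|1-ur|\,\ell(du)=\begin{cases}\pi r^\alpha\cot\pi\alpha,&r\ge0,\\ \pi|r|^\alpha/\sin\pi\alpha,&r<0.\end{cases} \tag{3.4}$$

We also write $\gamma\triangleq\pi e^{i\pi\alpha}/\sin\pi\alpha$.

*Part ii) for $\alpha\le1/2$.* Take $F(x)=\log|v|$. This differs by a constant from $\int_S\log|\zeta\cdot v|\,d\zeta$, so

$$L_\eta F(x)=E\int_SK\left(\frac{\zeta\cdot\Theta v}{\zeta\cdot v}\right)d\zeta.$$

Here $K\ge0$, and $K>0$ on the negative axis. Hence $L_\eta F(x)>0$ unless $v$ is an eigenvector of every matrix in the support of $\Theta$.

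By (C2), the support of $\Xi$ contains $\Xi_1,\cdots,\Xi_d$ whose vectors $\xi_j$ are affinely independent. For small $\varepsilon$, the largest eigenvalue of $D_\varepsilon\Xi_jD_\varepsilon$ is simple, with eigenvector $(1,\varepsilon\xi_j+O(\varepsilon^2))$. These $d$ vectors form a basis, and no two are orthogonal. A common eigenvector would be parallel or orthogonal to each of them, which is impossible for $d\ge2$. Thus the continuous function $L_\eta F$ is positive on $S$, and (3.3) gives $\underline\lambda(\varepsilon)>0$.

*Part iii), and part ii) for $\alpha>1/2$.* Define probability densities $m_e(t)\triangleq c(e)|H_e(t)|^{-2}$ on $\mathbb R$, and the test function

$$F_\eta(z,y)\triangleq\int_{S'}\int_{|t|\le1/\eta}\log|e\cdot y+\eta tz|\;m_e(t)\,dt\,de. \tag{3.5}$$

Identify $S\setminus\{y=0\}$ with the cylinder $\mathbb R\times S'$ by normalizing $|y|=1$.

Let $\eta_n\to0$ with $\eta_n>0$, and let $\rho_n$ be $\eta_n$-stationary. Pass to a subsequence along which $\rho_n\to\rho_0$ weakly on $S$. By (3.3) and Lemma C i), $|\lambda_{\eta_n}(\rho_n)|\le C\eta_n^\kappa$. Lemma A i) then shows that $\rho_0$ is $0$-stationary and that

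$$\int L_0\log|\cdot|\,d\rho_0=0. \tag{3.6}$$

We now identify $\rho_0$. Write its restriction to the cylinder as $\tau(dy)\rho_y(dz)$, with each $\rho_y$ a probability measure. For smooth $\phi$ on $S'$ and $\operatorname{Im}\omega<0$, consider

$$f(z,y)=\frac{|y|\,\phi(y/|y|)}{z-\omega|y|},\qquad f(z,0)=0.$$

This function is homogeneous of degree zero and Lipschitz on $S$. When $\eta=0$, the maps in (3.2) leave $y$ fixed. Thus $L_0f=0$ where $y=0$. On the cylinder, differentiating (3.9) below gives

$$L_0f(z,y)=-\alpha\gamma\,\phi(y)\,\overline{H_y(z)}\,(z-\omega)^{-\alpha-1}.$$

Apply stationarity to the real and imaginary parts of $f$, for all $\phi$ and a countable dense set of $\omega$. By continuity in $\omega$, for $\tau$-almost every $y$,

$$\int\overline{H_y(z)}\,(z-\omega)^{-\alpha-1}\rho_y(dz)=0,\qquad\text{for all }\operatorname{Im}\omega<0. \tag{3.7}$$

Lemma B iv) now gives $\rho_y(dz)=m_y(z)\,dz$.

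On the cylinder $|x|=|z+i|$, so (3.9) gives

$$L_0\log|x|=\operatorname{Re}\bigl[\gamma\,\overline{H_y(z)}\,(z+i)^{-\alpha}\bigr].$$

This integrates to zero against $m_y$, by Lemma B iii). Where $y=0$, we have $L_0\log|x|=K(1)<0$. Hence (3.6) forces $\rho_0\{y=0\}=0$, and $\tau$ is a probability measure.

Lemma C, (3.3), and weak convergence now yield

$$\lim_{n\to\infty}\eta_n^{-\kappa}\lambda_{\eta_n}(\rho_n)=\lim_{n\to\infty}\int\eta_n^{-\kappa}L_{\eta_n}F_{\eta_n}\,d\rho_n=\int_{S'}\Gamma(y)\,\tau(dy). \tag{3.8}$$

Since the original sequences were arbitrary, (2.5) follows, and with it the positivity of $\underline\lambda(\varepsilon)$ for small $\varepsilon$. If $\xi$ is spherically symmetric, $\Gamma$ is constant. If $d=2$, then $|H_{-1}(t)|=|H_1(-t)|$ for real $t$, so $c(-1)=c(1)$. This gives (2.6).

*Part iv).* By linearity, $v_{n+1}=\nu_1g_n+r_n$, where

$$g_n=(I-A_n/n)\cdots(I-A_2/2)V_1$$

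and $(g_n,r_n)$ is independent of $\nu_1$. By (C3), $g_n\ne0$ almost surely. The inequality $|\nu g_n+r_n|\le n^{-2}|g_n|$ confines $\nu$ to an interval of length $2n^{-2}$. The Borel–Cantelli lemma therefore gives $|v_{n+1}|>n^{-2}|g_n|$ eventually, almost surely. Apply ii) to $g_n$, conditionally on $V_1$. Since $Q_n=n^{1-\alpha+o(1)}$, the factor $n^{-2}$ does not affect the bound. □

*Verification of (2.7) and (2.8).* For $d=1$ we have $L_\eta\log|x|=K(1)$, so Lemma A gives (2.7).

For (2.8), let $v_+,v_-$ be the coordinates of $v$ along $(1,1)$ and $(1,-1)$. The map $I-u\Theta$ multiplies one of them by $1-2u$, each with probability $1/2$. The increments of the degree-one functions $\frac12\log(v_+^2+v_-^2/j)$ are bounded in absolute value by $|\log|1-2u||$. As $j\to\infty$, they converge for $u\neq 1/2$ to the increments of $\log|v_+|$ if $v_+\ne0$, and to those of $\log|v_-|$ otherwise. Dominated convergence in (3.3) gives $\lambda_1(\rho)=K(2)/2$ for every $1$-stationary $\rho$. □

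*Lemma A:* Suppose that $d\ge1$, $\alpha<1$, and (C1) and (C3) hold.

i) For each $F\in\mathcal D$, $L_\eta F(x)$ is continuous in $(\eta,x)\in[0,\infty)\times S$.

ii) For fixed $\eta>0$ and noise-free data, almost surely the sequence $\log|v_n|/Q_n$ is bounded, and each of its limit points equals $\lambda_\eta(\rho)$ for some $\eta$-stationary $\rho$.

*Proof:* i) Put $\psi(u)\triangleq|\log|1-u||+\min(1,u^\beta)$, which is $\ell$-integrable. For unit vectors $x,w$, we have $|F(x-uw)-F(x)|\le C\psi(u)$. By dominated convergence and a rescaling of $u$, the integral

$$\int[F(x-uw)-F(x)]\,\ell(du)$$

is continuous in $(x,w)\in S\times\mathbb R^d$ and bounded in absolute value by $C|w|^\alpha$. Substitute $w=N_\eta x$ and use $E\|\Xi\|^\alpha<\infty$. For $F$ of degree zero, this argument also bounds $\sup_S|L_\eta F|$ by a multiple of the Hölder norm of $F$ on $S$.

ii) Let $\Delta(\mu,x)$ be the increment of $F$ when $v$ is replaced by $(I-\mu A_1)v$. If $\sigma_1,\cdots,\sigma_d$ are the eigenvalues of $A_1$, then $|\Delta|\le C\sum_j\psi(\mu\sigma_j)$. When $\mu\sigma_j\notin[1/2,2]$,

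$$\psi(\mu\sigma_j)\le C\min\{\|\mu A_1\|^\beta,\ \log(2+\|\mu A_1\|)\}.$$

Karamata's theorem on this range and (C3) on its complement give $E\Delta^2\le Cq(\mu)$ for small $\mu$, uniformly in $x$.

We claim also that $E\Delta/q(\mu)\to L_\eta F$ uniformly on $S$. For small $\delta>0$, split according to $\mu A_1$.

- The event $\|\mu A_1\|<\delta$ contributes $O(\delta^{\beta-\alpha})$ as $\mu\to0$, by Karamata's theorem.
- The event that $\|\mu A_1\|>1/\delta$ or some $|\mu\sigma_j-1|<\delta$ has probability $O(\delta^\alpha)q(\mu)$ as $\mu\to0$. By Cauchy–Schwarz, it contributes $O(\delta^{\alpha/2})$.
- On the remaining compact set, the increments are equicontinuous functions of $\mu A_1$ as $x$ varies. After a continuous cutoff, (2.2) therefore applies uniformly in $x$.

Letting $\delta\to0$ proves the claim.

By (C3), the iterates $x_k$ are almost surely nonzero. Since $\sum q(\mu_k)/Q_k^2<\infty$, the martingale strong law gives

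$$\frac{F(x_{n+1})}{Q_n}-\int L_\eta F\,d\hat\rho_n\to0\quad\text{almost surely},\qquad\hat\rho_n\triangleq\frac1{Q_n}\sum_{k\le n}q(\mu_k)\,\delta_{x_k/|x_k|}.$$

Apply this simultaneously to $\log|\cdot|$ and to a countable dense subset of $C^1(S)$. Every $\beta$-Hölder function is a limit of members of that subset in the $\beta'$-Hölder norm, for $\alpha<\beta'<\beta$. By the bound in i), all weak limit points of $\hat\rho_n$ are $\eta$-stationary. Compactness of $S$ and $Q_{n+1}\sim Q_n$ finish the proof. □

*Lemma B:* Let $0<\alpha<1$.

i) Formula (3.4) holds. For real $a$ and $\operatorname{Im}w>0$,

$$\int\log(1-ua/w)\,\ell(du)=\gamma\,\overline{a^\alpha}\,w^{-\alpha}. \tag{3.9}$$

For real $w\ne0$, $K(a/w)=\operatorname{Re}[\gamma\,\overline{a^\alpha}\,w^{-\alpha}]$.

If, in addition, $\alpha>1/2$ and (C2) holds, then:

ii) Uniformly in $e\in S'$ and $t\in\mathbb H$,

$$C^{-1}(1+|t|)^\alpha\le|H_e(t)|\le C(1+|t|)^\alpha,\qquad|H_e(t)-t^\alpha|\le C.$$

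iii) For $\operatorname{Im}\omega\le0$,

$$\int_{\mathbb R}\overline{H_e(t)}\,(t-\omega)^{-\alpha}m_e(t)\,dt=0.$$

iv) Any probability measure $\rho_y$ satisfying (3.7) has density $m_y$.

*Proof:* i) For $r<0$, integration by parts gives

$$\int\log(1-ur)\,\ell(du)=\frac{\pi(-r)^\alpha}{\sin\pi\alpha}.$$

Both sides are analytic off $[0,\infty)$, so the identity extends there. Its real part extends to $r>0$ by dominated convergence, since $|1-u|r||\le|1-ur|\le1+u|r|$. Substituting $r=a/w$ and considering the two signs of $a$ gives the remaining formulas.

ii) For real $a$, we have $|(t-a)^\alpha-t^\alpha|\le2|a|^\alpha$. This gives the two upper bounds, and the lower bound for large $|t|$. All values of $(t-e\cdot\xi)^\alpha$ lie in a sector of opening $\pi\alpha<\pi$, so (C2) yields

$$|H_e(t)|\ge\cos(\pi\alpha/2)\,E|t-e\cdot\xi|^\alpha>0.$$

Continuity and compactness complete the lower bound.

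iii) The integrand equals $c(e)H_e(t)^{-1}(t-\omega)^{-\alpha}$. This is analytic in the open upper half-plane and is $O(|t|^{-2\alpha})$ at infinity. Its only possible boundary singularity is at $\omega$ and has order $\alpha<1$. Since $2\alpha>1$, Cauchy's theorem gives the result.

iv) Differentiating (3.7) repeatedly at $\omega=-i$ shows that the finite complex measure

$$\overline{H_y(z)}\,(z+i)^{-\alpha}\rho_y(dz)$$

annihilates $(z+i)^{-j}$ for every $j\ge1$. The map $z\mapsto(z+i)^{-1}$ carries $\mathbb H\cup\{\infty\}$ onto a closed disc. By polynomial approximation on that disc, the measure annihilates every function that is continuous on $\mathbb H$, analytic inside, and zero at infinity. One such function is $(z+i)^\alpha H_y(z)(z-\omega)^{-2}$, where $\operatorname{Im}\omega<0$. Therefore

$$\int(z-\omega)^{-2}\,|H_y(z)|^2\rho_y(dz)=0.$$

This says that the Poisson integral of the positive measure $|H_y|^2\rho_y$ has zero gradient. By Stieltjes inversion, that measure is a multiple of Lebesgue measure. Normalization identifies the multiple as $c(y)$. □

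*Lemma C:* Suppose that $1/2<\alpha<1$ and (C2) holds. Then $F_\eta\in\mathcal D$, and $\deg F_\eta\to1$ as $\eta\to0$. Moreover, there is a function $G$ on $\mathbb R\times S'$ such that:

i) $\sup_S|L_\eta F_\eta|\le C\eta^\kappa$ for $0<\eta\le1$, with $C$ independent of $\eta$.

ii) If $\eta_n\to0$ and $(z_n,y_n)\to(z,y)$ in $\mathbb R\times S'$, then $\eta_n^{-\kappa}L_{\eta_n}F_{\eta_n}(z_n,y_n)\to G(z,y)$.

iii) $\int_{\mathbb R}G(z,y)m_y(z)\,dz=\Gamma(y)$ for all $y\in S'$.

*Proof:* For fixed $\eta$, radial projection of $(\eta t,e)$ carries the measure in (3.5) to one with a bounded density on $S$. The inequality

$$\bigl|\log|r|-\log|r'|\bigr|\le\beta^{-1}|r-r'|^\beta\bigl(|r|^{-\beta}+|r'|^{-\beta}\bigr)$$

then shows that $F_\eta$ is Hölder on $S$ of every order $\beta<1$. Its degree is the total mass of that measure, which tends to one.

Fix $(z,y)\in\mathbb R\times S'$ and write $a=e\cdot y$, which is nonzero for almost every $e$. By (3.4) and the substitution $t=s/\eta$,

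$$\eta^{-\kappa}L_\eta F_\eta(z,y)=\int_{S'}\int_{-1}^1J\,ds\,de, \tag{3.10}$$

where

$$J\triangleq EK\left(\frac{z(s-\eta\,e\cdot\xi)-R}{a+sz}\right)\eta^{-2\alpha}m_e(s/\eta),\qquad R\triangleq s\,y\cdot\xi-\eta\,e\cdot\Sigma y.$$

Both $|R|$ and $|s-\eta\,e\cdot\xi|$ are at most $(|s|+\eta)\|\Xi\|$. By Lemma B ii), $\eta^{-2\alpha}m_e(s/\eta)\le C(|s|+\eta)^{-2\alpha}$. Hence, for all real $s$,

$$|J|\le C(1+|z|)^\alpha\,|s|^{-\alpha}\,|a+sz|^{-\alpha}. \tag{3.11}$$

For $1/2<\beta<1$ we also have

$$\int_{\mathbb R}\frac{ds}{|s|^\beta|a+sz|^\beta}=C_\beta|a|^{1-2\beta}|z|^{\beta-1}\quad(z\ne0),\qquad\int_{-1}^1\frac{ds}{|s|^\beta|a+sz|^\beta}\le C'_\beta|a|^{-\beta}. \tag{3.12}$$

The equality follows by scaling. It implies the inequality when $|z|\ge|a|/2$, and otherwise $|a+sz|\ge|a|/2$ on $[-1,1]$. Since $\int|\log|1-ur||\,\ell(du)\le C|r|^\alpha$, these estimates also justify the use of Fubini's theorem in (3.10).

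i) We show that

$$\left|\int_{-1}^1J\,ds\right|\le C|a|^{-\alpha}. \tag{3.13}$$

For $|z|\le1$, this follows from (3.11) and (3.12). Suppose $|z|>1$. Then $|a/z|\le1$, so (3.11) gives

$$\int_{|s|>1}|J|\,ds\le C\int_{|s|>1}|s|^{-\alpha}|s+a/z|^{-\alpha}ds\le C.$$

It remains to bound $\int_{\mathbb R}J\,ds$. If $R$ is replaced by zero, this integral becomes

$$\eta^{-\kappa}\int_{\mathbb R}EK\left(\frac{t-e\cdot\xi}{t-\omega}\right)m_e(t)\,dt,\qquad\omega=-\frac a{\eta z},$$

which vanishes by Lemma B i) and iii). Since $|K(r)-K(r')|\le C|r-r'|^\alpha$, the replacement changes the integral by at most

$$C\int_{\mathbb R}|s|^{-\alpha}|a+sz|^{-\alpha}ds=C|a|^{-\kappa}|z|^{\alpha-1}\le C|a|^{-\alpha}.$$

This proves (3.13). Integrating over $e$ proves i) on the cylinder, and continuity extends it to $S$.

ii) Along the given sequence, $J$ converges for almost every $(s,e)$ to

$$c(e)\,EK\left(\frac{s(z-y\cdot\xi)}{a+sz}\right)|s|^{-2\alpha}.$$

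Let $G_e(z,y)$ be the integral of this expression over $[-1,1]$, and put $G\triangleq\int G_e\,de$. Choose $\beta\in(\alpha,1)$. By (3.11) and (3.12), the functions $J$ are bounded in $L^{\beta/\alpha}([-1,1]\times S')$. They are therefore uniformly integrable, which proves ii).

iii) Passing to the limit in (3.13) gives $|G_e|\le C|a|^{-\alpha}$, so we may integrate in $z$ before $e$. The substitution $\omega=-a/s$ and Lemma B i) give

$$G_e(z,y)=c(e)|a|^{-\kappa}\operatorname{Re}\left[\gamma\,\overline{H_y(z)}\int_{|\omega|>|a|}(z-\omega)^{-\alpha}|\omega|^{2\alpha-2}d\omega\right]. \tag{3.14}$$

Adding the range $|\omega|\le|a|$ does not change the integral of (3.14) against $m_y$. Indeed, $|\omega|^{2\alpha-2}$ is integrable on that range, and $\int|H_y(z)||z-\omega|^{-\alpha}m_y(z)\,dz$ is bounded there. Thus Fubini's theorem and Lemma B iii) apply.

The completed integral in $\omega$ is analytic for $\operatorname{Im}z>0$, continuous on $\mathbb H\setminus\{0\}$, and positively homogeneous of degree $\alpha-1$. Consequently,

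$$\int_{\mathbb R}(z-\omega)^{-\alpha}|\omega|^{2\alpha-2}d\omega=\gamma'z^{\alpha-1}.$$

Setting $z=1$ and splitting the integral at $0$ and $1$, we find

$$\gamma'=2\,\mathrm B(1-\alpha,2\alpha-1)+e^{-i\pi\alpha}\,\mathrm B(1-\alpha,1-\alpha).$$

Finally, $z^{\alpha-1}/H_y(z)$ is analytic in the open upper half-plane, has an integrable singularity at zero, and is asymptotic to $1/z$ at infinity. Closing the contour with a semicircle gives

$$\lim_{T\to\infty}\int_{-T}^T\frac{z^{\alpha-1}}{H_y(z)}\,dz=-i\pi.$$

Since $\overline{H_y}\,m_y=c(y)/H_y$, it follows that

$$\begin{aligned}\int_{\mathbb R}G_e(z,y)m_y(z)\,dz&=c(e)c(y)|a|^{-\kappa}\operatorname{Re}(-i\pi\gamma\gamma')\\&=2\pi^2\,\mathrm B(1-\alpha,2\alpha-1)\,c(e)c(y)|e\cdot y|^{-\kappa}.\end{aligned}$$

Integration over $e$ gives (2.3). □

## REFERENCES

[1] T. Carleman, "Über die Abelsche Integralgleichung mit konstanten Integrationsgrenzen," *Math. Z.*, vol. 15, pp. 111–120, 1922.

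[2] B. Derrida and H. J. Hilhorst, "Singular behaviour of certain infinite products of random 2×2 matrices," *J. Phys. A*, vol. 16, pp. 2641–2654, 1983.

[3] H. Furstenberg and Y. Kifer, "Random matrix products and measures on projective spaces," *Israel J. Math.*, vol. 46, pp. 12–32, 1983.

[4] G. Genovese, G. Giacomin, and R. L. Greenblatt, "Singular behavior of the leading Lyapunov exponent of a product of random 2×2 matrices," *Commun. Math. Phys.*, vol. 351, pp. 923–958, 2017.

[5] C. M. Goldie, "Implicit renewal theory and tails of solutions of random equations," *Ann. Appl. Probab.*, vol. 1, pp. 126–166, 1991.

[6] L. Györfi, "Stochastic approximation from ergodic sample for linear regression," *Z. Wahrscheinlichkeitstheorie Verw. Gebiete*, vol. 54, pp. 47–55, 1980.

[7] L. Hodgkinson and M. W. Mahoney, "Multiplicative noise and heavy tails in stochastic optimization," arXiv:2006.06293, 2020.

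[8] H. Kesten, "Random difference equations and renewal theory for products of random matrices," *Acta Math.*, vol. 131, pp. 207–248, 1973.

[9] M. A. Kouritzin, "On the convergence of linear stochastic approximation procedures," *IEEE Trans. Inform. Theory*, vol. 42, pp. 1305–1309, 1996.

[10] M. A. Kouritzin and S. Sadeghi, "Convergence rates and decoupling in linear stochastic approximation algorithms," *SIAM J. Control Optim.*, vol. 53, 2015; arXiv:1501.02414.

[11] V. H. Nascimento and A. H. Sayed, "On the learning mechanism of adaptive filters," *IEEE Trans. Signal Processing*, vol. 48, pp. 1609–1625, 2000.

[12] H. H. Nguyen, Q. Nguyen, A. D. Nguyen, and S. T. Maguluri, "Almost sure convergence of nonlinear stochastic approximation: An interplay of noise and step size," arXiv:2602.10580, 2026.

[13] S. I. Resnick, *Heavy-Tail Phenomena: Probabilistic and Statistical Modeling.* New York: Springer, 2007.

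[14] H. Walk and L. Zsidó, "Convergence of the Robbins–Monro method for linear problems in a Banach space," *J. Math. Anal. Appl.*, vol. 139, pp. 152–177, 1989.
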